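# How Far Can Positive Rank Dependence Tighten the Bounds in Randomized Threshold Designs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A threshold policy can change outcomes through incentives as well as through treatment. Imai, Nishida and Okamoto (2026) bound the incentive-response effect at the cutoff under mean-rank invariance and rank sufficiency, and ask what restrictions on the dependence between counterfactual ranks would add. We keep their assumptions, take a no-policy control arm, and answer the question for mutual stochastic increasingness and for affiliation. Under affiliation, the possible quantile functions of the counterfactual rank at the cutoff are, up to closure, exactly the sums of an increasing concave and an increasing convex function with prescribed end values. This yields sharp bounds. If the control regression on ranks is convex or concave, the two restrictions leave at most $3/4$ and $(1+\sqrt2)/4$ of the original width, respectively. Both leave more than half for a V-shaped regression with its kink at the cutoff. We also prove a statistical lower bound. Suppose that conditional variances are bounded, that the regressions are smooth near the cutoff, and that the control regression is only continuous and bounded elsewhere. Then, under the original assumptions or under stochastic increasingness, uniformly valid confidence intervals fail to shrink even at a distribution where the effect is point identified. Under affiliation, the sharp bounds can be estimated at the regression discontinuity rate, which is optimal.

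## 1 Introduction

Scholarships, admissions and sanctions are often assigned by comparing a score with a cutoff. A regression discontinuity (RD) design measures the effect of the treatment so assigned. It misses the effect of announcing the rule, which may change effort and motivation whoever is treated in the end.

Imai, Nishida and Okamoto (2026), henceforth INO, study this second effect in experiments that randomize the threshold. The difficulty is to locate the individuals at the cutoff in the score distribution of the control arm. INO first assume that ranks are the same in both arms. They then require only that ranks at the cutoff be preserved on average, together with a sufficiency condition. The resulting sharp bounds are determined by the convex and concave envelopes of the control regression. They leave open what stochastic increasingness, or other restrictions on rank dependence, would contribute.

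We settle this question for mutual stochastic increasingness and for affiliation, the strongest of the customary notions of positive dependence. Throughout, we maintain INO's assumptions and take the control arm to have no policy. There are three results.

First, we describe, up to closure, every distribution that the counterfactual rank can have at the cutoff. Affiliation is a nonconvex restriction on the joint distribution of ranks. Its implication at one rank turns out to be convex when written in terms of quantile functions.

Second, we obtain the sharp bounds. For a convex or concave control regression, we find the exact worst-case fraction of INO's interval that survives each restriction. The affiliation bounds are a limit on what any weaker notion of positive dependence can deliver.

Third, we show that the two restrictions have very different statistical consequences. INO's bounds depend on the control regression at isolated ranks far from the cutoff. They therefore cannot be estimated uniformly under the local smoothness customary in RD analysis, and stochastic increasingness does not repair this. Affiliation does, provided the control regression and the conditional variances are bounded. The estimator needs one local polynomial fit in each arm and no smoothing elsewhere.

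**Plan of the Article.** Section 2 describes the motivating experiment. Section 3 states the results, and Section 4 applies them to INO's estimates. Section 5 concludes. Appendix A contains the proofs.

**Related Literature.** Besides INO, the closest work is Frandsen and Lefgren (2021). They derive pointwise sharp bounds on a conditional distribution function under stochastic increasingness, and the band used below is theirs. The same band describes distributions of posterior quantiles (Yang and Zentefis, 2024), where Kolotilin and Wolitzky (2024) optimize over it one quantile at a time. For stochastic increasingness, we add the mean constraint and show that the whole band can be approached under the mutual version of the restriction.

Our main contribution concerns affiliation (Milgrom and Weber, 1982). Dümbgen and Mösching (2023) and Fuchs and Tschimpke (2023) study total positivity through conditional distributions. Our necessity argument uses the known concavity of ordinal dominance curves under the likelihood ratio order (Lehmann and Rojo, 1992; Dümbgen and Mösching, 2023). We know of no earlier description of which conditional distributions an affiliated copula can have at a given rank.

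Lu, Jiang and Ding (2023) and Liang (2026) obtain point identification in related problems by specifying or selecting one copula. We allow every copula with the stated property. Our statistical lower bound uses the standard argument with many small bumps (see Tsybakov, 2009), and the difficulty it exposes is familiar from intersection bounds (Chernozhukov, Lee and Rosen, 2013).

## 2 Motivating Empirical Example

INO revisit the Malawi scholarship experiment of Berry, Kim and Son (2022). For sixth graders, the cutoff lies near rank $0.89$. The estimated incentive-response effect is $-1.073$ under rank invariance, and the envelope bounds are $[-1.502,-1.073]$.

Their fitted control regression is convex. The lower bound thus corresponds to a population in which 11 percent of the students at the cutoff would have been the very worst in the control arm, and the other 89 percent the very best. This preserves ranks on average, but it is incompatible with stochastic increasingness.

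It also raises a statistical concern. The bound depends on the regression at the two ends of the score distribution, whereas an RD estimate uses only observations near the cutoff.

## 3 Randomized Threshold Designs with Positively Dependent Ranks

### 3.1 Setup

Each individual is assigned a threshold $C\in\{l,h\}$, with $h=\infty$. Potential scores are $X(c)$ and potential outcomes are $Y(c,x,d)$. We observe $C$, $X=X(C)$, $D=\mathbf 1\{X\ge C\}$ and $Y=Y(C,X,D)$. With $F_c$ the distribution function of $X(c)$, write
$$U=F_l(X(l)),\qquad V=F_h(X(h)),\qquad u=F_l(l),\qquad \bar u=1-u,\qquad Z=Y(h,X(h),0).$$
The next three assumptions are those of INO's Proposition 2 when $h=\infty$.

**Assumption 3.1.** $C$ is independent of all potential scores and outcomes. Both potential scores are supported on one compact interval and have continuous positive densities on its interior. Each $\mathbb E[Y(c,x,d)\mid X(c)=x]$ is continuous on that interval, and $0<u<1$.

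**Assumption 3.2.** (i) $\mathbb E[Z\mid U=s,V=r]$ is continuous, relative to the support of $(U,V)$, at points with $s=u$. (ii) The law of $V$ given $U=s$ is weakly continuous at $s=u$.

**Assumption 3.3.** (i) Mean-rank invariance: $\mathbb E[V\mid U=u]=u$. (ii) Rank sufficiency: $\mathbb E[Z\mid U=u,V]=\mathbb E[Z\mid V]$.

We consider adding one of the following.

**Assumption S** (mutual stochastic increasingness). $\mathbb P[V\le r\mid U=s]$ is nonincreasing in $s$, and $\mathbb P[U\le s\mid V=r]$ is nonincreasing in $r$. Equivalently, the copula of $(U,V)$ is concave in each argument.

**Assumption A** (affiliation). For all intervals $I<I'$ and $J<J'$,
$$\mathbb P[U\in I,V\in J]\;\mathbb P[U\in I',V\in J']\ \ge\ \mathbb P[U\in I,V\in J']\;\mathbb P[U\in I',V\in J].$$

Assumption A implies Assumption S, and rank invariance satisfies both. Assumption A also holds when the scores are conditionally independent signals of a scalar ability, each with a monotone likelihood ratio. That model motivates affiliation only; Assumption 3.3 remains a separate restriction.

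### 3.2 Target Parameter

The incentive-response effect at the cutoff is
$$\theta=\mathbb E[Y(l,X(l),0)-Z\mid X(l)=l].$$
The data identify the continuous function $m(r)=\mathbb E[Z\mid V=r]$ on $[0,1]$. They also identify $m_l(r)=\mathbb E[Y\mid F_l(X)=r,C=l]$ and $\mu=\lim_{r\uparrow u}m_l(r)$.

Let $G$ be the law of $V$ given $U=u$, and let $Q$ be its quantile function. Under Assumptions 3.1–3.3,
$$\theta=\mu-\int_0^1m(Q(t))\,dt,\qquad \int_0^1Q(t)\,dt=u. \tag{3.1}$$
Let $\Theta_0$ be the identified set under these assumptions. Let $\Theta_S$ and $\Theta_A$ be the identified sets when Assumption S or A is added.

### 3.3 The Counterfactual Rank at the Cutoff

We identify functions that agree almost everywhere and define three classes.

- $\mathcal Q_0$ consists of all nondecreasing $Q:[0,1]\to[0,1]$.
- $\mathcal Q_S$ consists of those with $ut\le Q(t)\le u+\bar ut$.
- $\mathcal Q_A$ consists of the sums $Q=A+B$ of nondecreasing functions on $[0,1]$, where $A$ is concave with $A(0)=0$ and $A(1)=u$, and $B$ is convex with $B(0)=0$ and $B(1)=\bar u$.

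In the last class, $A$ may jump at $0$ and $B$ may jump at $1$.

**Proposition 1.** *Let $j\in\{S,A\}$. The quantile functions $Q$ generated by copulas satisfying Assumptions 3.2(ii) and $j$ form an $L^1$-dense subset of $\mathcal Q_j$. If Assumption 3.3(i) is added, they form a dense subset of $\{Q\in\mathcal Q_j:\int Q=u\}$. In both statements, copulas with bounded densities suffice.*

The idea for affiliation is as follows. Since $V$ is uniform,
$$Q(t)=\mathbb P[U<u,\ V\le Q(t)]+\mathbb P[U>u,\ V\le Q(t)].$$
Affiliation makes the first term concave in $t$ and the second convex. The proposition says that it imposes nothing else.

**Remark 1.** Suppose that mean-rank invariance is dropped and $m$ is nondecreasing. Both restrictions then give the same bounds on $\int m\,dG$, namely the averages of $m$ over $[0,u]$ and over $[u,1]$. The two restrictions come apart under the mean constraint, because its Lagrangian $m(r)-\lambda r$ need not be monotone.

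### 3.4 Partial Identification

For $j\in\{0,S,A\}$, let $\Gamma_j^+(m)$ and $\Gamma_j^-(m)=-\Gamma_j^+(-m)$ be the maximum and minimum of $\int m(Q(t))\,dt$ over $Q\in\mathcal Q_j$ with $\int Q=u$. INO show that $\Theta_0=[\mu-\Gamma_0^+,\mu-\Gamma_0^-]$. Here $\Gamma_0^+$ and $\Gamma_0^-$ are the values at $u$ of the concave and convex envelopes of $m$.

**Proposition 2.** *Under Assumptions 3.1–3.3 and $j\in\{S,A\}$, the set $\Theta_j$ is an interval with closure $[\mu-\Gamma_j^+(m),\ \mu-\Gamma_j^-(m)]$. Moreover:*

*(i) Under stochastic increasingness,*
$$\Gamma_S^+(m)=\min_{\lambda\in\mathbb R}\int_0^1\ \max_{ut\le r\le u+\bar ut}\{m(r)-\lambda(r-u)\}\,dt .$$

*(ii) Suppose that $[0,1]$ splits into $N$ intervals, on each of which $m$ is convex or concave. Then $\Gamma_A^+(m)$ is the supremum over continuous piecewise linear $A$ and $B$ with at most $3N-1$ kink locations in total.*

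The convex case has an explicit solution. Put
$$u^*=\max(u,\bar u),\qquad \omega=\sqrt{1-3u\bar u},\qquad t_*=\frac{\bar u}{u+\omega}.$$
Let $Q^S(t)=ut$ for $t\le t_*$ and $Q^S(t)=u+\bar ut$ for $t>t_*$. Let $Q^0\equiv u$, and define
$$Q^x(t)=u\min\Big\{\frac t{\bar ux},1\Big\}+\bar u\Big(1-\frac{1-t}{ux}\Big)_+,\qquad 0<x\le 1/u^*.$$

**Corollary 1.** *Under Assumptions 3.1–3.3, suppose that $m$ is convex. Then $\Gamma_j^-=m(u)$ for every $j$, and*
$$\Gamma_S^+=\int_0^1m(Q^S(t))\,dt,\qquad \Gamma_A^+=\max_{0\le x\le1/u^*}\int_0^1m(Q^x(t))\,dt .$$
*For convex or concave $m$, the lengths of the identified sets satisfy $|\Theta_j|\le\kappa_j(u)|\Theta_0|$, where*
$$\kappa_S(u)=\frac3{2+4\omega},\qquad 
\kappa_A(u)=\begin{cases}\dfrac1{1+\sqrt{2u\bar u}},&u^*\le 2/3,\\[3mm] \dfrac{u^*}{2(u^2+\bar u^2)},&u^*>2/3.\end{cases}$$
*Equality holds for $m(r)=|r-u|$. The constants exceed $1/2$ for every $u$, and their maxima over $u$ are $3/4$ and $(1+\sqrt2)/4$, respectively.*

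**Remark 2.** Any restriction implied by affiliation has an identified set containing $\Theta_A$. Examples include positive quadrant dependence and tail monotonicity. No such restriction can halve INO's interval for all convex $m$, wherever the cutoff lies.

### 3.5 Limits of Inference

Suppose that we observe two independent random samples of size $n$, one from each arm. Fix $\beta\ge1$, $\gamma\in[0,\beta]$, $L,\sigma>0$ and $\rho\in(0,1/4)$. Let $\mathcal P_\gamma$ be the set of data distributions that are compatible with Assumption 3.1 and satisfy the following conditions.

1. $2\rho\le u\le1-2\rho$, and $\operatorname{Var}(Y\mid X,C)\le\sigma^2$.
2. The Hölder-$\beta$ norms of $m$ on $[u-\rho,u+\rho]$ and of $m_l$ on $[u-\rho,u)$ are at most $L$.
3. $|m|\le L$. If $\gamma>0$, the Hölder-$\gamma$ norm of $m$ on $[0,1]$ is also at most $L$.

Hölder norms include the supremum norms of all derivatives of order below the exponent. The class $\mathcal P_0$ imposes smoothness only near the cutoff. The usual RD rate under condition 2 is $n^{-\beta/(2\beta+1)}$.

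**Proposition 3.** *Let $j\in\{0,S\}$ and $\delta_n=(\log n/n)^{\gamma/(2\gamma+1)}$. There are $c>0$ and $P_0\in\mathcal P_\gamma$, with $\Theta_j(P_0)$ a single point, such that the following hold.*

*(i) Every estimator $\hat\theta$ of the lower endpoint satisfies*
$$\liminf_{n}\ \sup_{P\in\mathcal P_\gamma}P\big[|\hat\theta-\inf\Theta_j(P)|\ge c\delta_n\big]\ge\tfrac12 .$$
*The same is true of the upper endpoint.*

*(ii) Suppose that an interval $\mathrm{CI}_n$ satisfies $\liminf_n\inf_{P\in\mathcal P_\gamma}\inf_{\theta\in\Theta_j(P)}P[\theta\in \mathrm{CI}_n]\ge1-\alpha$. Then*
$$\liminf_nP_0\big[|\mathrm{CI}_n|\ge c\delta_n\big]\ge1-2\alpha .$$

For $\gamma=0$, this rules out uniform consistency. For $0<\gamma<\beta$, the loss relative to the RD rate is polynomial. Even global smoothness, $\gamma=\beta$, leaves a logarithmic loss.

Affiliation removes all three losses. Let $\hat u$ be the untreated share in arm $l$, and let $b=n^{-1/(2\beta+1)}$. Let $y(r)$ be the outcome of the control individual with the $\lceil nr\rceil$-th smallest score.

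Define $\hat m$ to equal $y$ outside $W=[\hat u-b,\hat u+b]$. On $W$, let $\hat m$ be the $L^2(W)$ projection of $y$ on polynomials of degree below $\beta$. To obtain $\hat\mu$, project the corresponding step function of arm $l$ on $(\hat u-b,\hat u]$ in the same way, and evaluate the fit at $\hat u$.

Finally, substitute $(\hat\mu,\hat m,\hat u)$ into the bounds of Proposition 2, optimizing over continuous piecewise linear $A$ and $B$ with positive slopes. Call the resulting endpoints $\hat\theta^-$ and $\hat\theta^+$.

**Proposition 4.** *For every $\alpha\in(0,1)$ there is $M<\infty$, depending only on $(\alpha,\beta,L,\sigma,\rho)$, such that*
$$\limsup_n\sup_{P\in\mathcal P_0}P\Big[\,|\hat\theta^--\inf\Theta_A(P)|+|\hat\theta^+-\sup\Theta_A(P)|>Mn^{-\beta/(2\beta+1)}\Big]\le\alpha .$$
*No estimator attains a faster rate uniformly, even over $\mathcal P_\beta$.*

Widening $[\hat\theta^-,\hat\theta^+]$ by $Mn^{-\beta/(2\beta+1)}$ on each side therefore gives a uniformly asymptotically valid confidence set for $\Theta_A$.

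The contrast with Proposition 3 has a simple source. Under stochastic increasingness, $G$ can concentrate fixed mass arbitrarily close to a rank far from the cutoff. Under affiliation, its density and the variation of that density are bounded away from the cutoff, so noise in the raw outcomes averages out.

## 4 Empirical Application

We apply Corollary 1 to INO's reported numbers. We take $u=0.89$ and treat their fitted control regression as convex on $[0,1]$, as they report. We do not use the microdata, and the calculations ignore sampling error.

The original interval has width $0.429$, and its upper endpoint $-1.073$ is unchanged by either restriction. The table reports the surviving share of the width and the implied lower endpoint.

| Added restriction | Largest share over convex curves | Lower endpoint, worst case | Share for a quadratic curve | Lower endpoint, quadratic case |
|---|---|---|---|---|
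| None | 1 | $-1.50$ | 1 | $-1.50$ |
| Assumption S | 0.560 | $-1.31$ | 0.524 | $-1.30$ |
| Assumption A | 0.553 | $-1.31$ | 0.369 | $-1.23$ |

Either restriction removes at least 44 percent of the interval, whatever the exact convex shape.

The quadratic columns are illustrative. For a quadratic curve, the share is the largest feasible variance of $G$ divided by $u\bar u$. Direct integration shows that $Q^x$ has variance $u\bar ux/3-(x-1)_+^3/(3x^2)$, which is largest here at $x=1/u$. The corresponding law spreads 12.4 percent of the cutoff students uniformly over the ranks below $0.904$, and the rest uniformly over the ranks above.

## 5 Conclusion

With a no-policy control arm, positive rank dependence tightens INO's bounds by an amount that can be characterized exactly. For convex regressions, stochastic increasingness and affiliation give similar worst-case gains in width. Of the two, only affiliation makes the bounds uniformly estimable under local RD smoothness.

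All of our identification results retain rank sufficiency. The constant in Proposition 4 is not optimized. Evaluating the affiliation bounds for an arbitrary function, including $\hat m$, is a nonconvex problem for which we give no efficient algorithm.

## Appendix A. Proofs

Convergence of quantile functions in $L^1$ is equivalent to weak convergence of laws on $[0,1]$. Each $\mathcal Q_j$ is compact by Helly's theorem, applied to $A$ and $B$ separately when $j=A$.

We use the same letter for a law and its distribution function. Then $Q\in\mathcal Q_S$ is equivalent to
$$(r-u)_+/\bar u\le G(r)\le\min(r/u,1),\qquad 0\le r\le1. \tag{A.1}$$

We also use the following inequality of Hardy, Littlewood and Pólya (1929).

**(HLP)** Let $f$ and $g$ be bounded and nondecreasing on $[t_0,t_1]$. Suppose that $\int_{t_0}^sf\ge\int_{t_0}^sg$ for all $s$, with equality at $s=t_1$. Then $\int\phi(f)\le\int\phi(g)$ for every continuous convex $\phi$.

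Say that a function has *pattern* $(+,-)$ if it is first nonnegative and then nonpositive. If such a function integrates to zero, all its partial integrals are nonnegative.

### Proof of Proposition 1

*Step 1: necessity under S.* Let $H$ be the copula. Concavity of $H(\cdot,r)$ gives
$$\mathbb P[V\le r\mid u<U\le u+\varepsilon]\le \frac{H(u,r)}u\le\frac ru,$$
$$\mathbb P[V\le r\mid u-\varepsilon<U\le u]\ge\frac{r-H(u,r)}{\bar u}\ge\frac{r-u}{\bar u}.$$
By Assumption 3.2(ii), both conditional laws converge weakly to $G$ as $\varepsilon\to0$. This proves (A.1).

*Step 2: necessity under A.* Let $I_1=[0,u-\varepsilon]$, $I_2=(u-\varepsilon,u+\varepsilon]$ and $I_3=(u+\varepsilon,1]$. The law of $V$ given $U\in I_2$ is absolutely continuous. Let $Q_\varepsilon$ be its quantile function, with $Q_\varepsilon(0)=0$ and $Q_\varepsilon(1)=1$, and put
$$\Phi_k(t)=\mathbb P[U\in I_k,\ V\le Q_\varepsilon(t)].$$
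Then $\Phi_2(t)=2\varepsilon t$ and $\Phi_1+\Phi_2+\Phi_3=Q_\varepsilon$.

Take $0\le t_0<t_1<t_2\le1$. Apply Assumption A to $I_1<I_2$ and the intervals $(Q_\varepsilon(t_0),Q_\varepsilon(t_1)]$ and $(Q_\varepsilon(t_1),Q_\varepsilon(t_2)]$. This gives
$$\{\Phi_1(t_1)-\Phi_1(t_0)\}(t_2-t_1)\ge\{\Phi_1(t_2)-\Phi_1(t_1)\}(t_1-t_0),$$
so $\Phi_1$ is concave. Using $I_2<I_3$ instead shows that $\Phi_3$ is convex.

Hence $Q_\varepsilon=(\Phi_1+\varepsilon t)+(\Phi_3+\varepsilon t)$ lies in $\mathcal Q_A$. Since $Q_\varepsilon\to Q$ in $L^1$, so does $Q$.

*Step 3: construction under S.* Let $G_0$ satisfy (A.1). Its Bernstein polynomial $G_1(r)=\mathbb E\,G_0(\xi/k)$, with $\xi\sim\mathrm{Bin}(k,r)$, is a distribution function. It converges weakly to $G_0$ as $k\to\infty$. It also satisfies (A.1) by Jensen's inequality, because the lower bound is convex and the upper bound is concave.

For small $\eta>0$, set
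$$G(r)=(1-\eta)G_1(r)+\eta r,\qquad p(r)=(1-\eta)\mathbf 1\{r\le u\}+\eta\{u+u\bar u(\tfrac12-r)\}.$$
The density $g=G'$ is a positive polynomial. The function $p$ is bounded away from $0$ and $1$, decreases at rate at least $\eta u\bar u$, and integrates to $u$. Checking the two components of the mixture separately gives
$$\int_0^rp\ge uG(r),\qquad\int_0^r(1-p)\le\bar uG(r). \tag{A.2}$$

For small $\varepsilon>0$, the functions
$$p_1=p-\varepsilon ug,\qquad p_2=\varepsilon g,\qquad p_3=1-p-\varepsilon\bar ug$$
are positive and sum to one, and $p_1$ and $p_1+p_2$ are decreasing. Their integrals are $(1-\varepsilon)u$, $\varepsilon$ and $(1-\varepsilon)\bar u$. Partition $[0,1]$ into consecutive intervals $I_1,I_2,I_3$ of these lengths. Then $u$ is interior to $I_2$.

Give $(U,V)$ the density $p_k(r)/|I_k|$ for $s\in I_k$. Both marginals are uniform, and the law of $V$ given $U=s$ is $G$ throughout $I_2$. By (A.2), the conditional distribution function of $V$ is at least $G$ on $I_1$ and at most $G$ on $I_3$.

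In the other direction, $\mathbb P[U\le s\mid V=r]$ is a convex combination of $0$, $p_1$, $p_1+p_2$ and $1$, with weights depending only on $s$. It is therefore nonincreasing in $r$. Thus Assumption S holds.

Let $\mathcal G_S^\circ$ be the set of laws $G$ generated by finite mixtures of these copulas. Mixing preserves Assumptions S and 3.2(ii). So $\mathcal G_S^\circ$ is feasible, convex and dense in the band (A.1).

*Step 4: construction under A.* Let $\mathcal Q_A^\circ\subset\mathcal Q_A$ consist of the sums in which $A$ and $B$ are continuous and piecewise linear with positive slopes. This set is convex. It is dense, as one sees by interpolating $A$ and $B$ on a grid and mixing them with $ut$ and $\bar ut$.

For $Q\in\mathcal Q_A^\circ$, write
$$A(t)=\sum_{i=1}^{k}q_i\min\Big(\frac t{a_i},1\Big),\qquad B(t)=\sum_{i=1}^{k'}q_i'\,\frac{(t-z_i)_+}{1-z_i},$$
with $0<a_1<\dots<a_k=1$ and $0=z_1<\dots<z_{k'}<1$. The weights are positive, with $\sum q_i=u$ and $\sum q_i'=\bar u$.

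Partition $[0,1]$ into consecutive intervals of lengths $q_1,\dots,q_k,q_1',\dots,q_{k'}'$. Attach to them, in this order, the ranges
$$[0,a_1],\ \dots,\ [0,a_k],\ [z_1,1],\ \dots,\ [z_{k'},1].$$
Write $[z(s),a(s)]$ for the range attached to the point $s$. Both endpoints are nondecreasing in $s$, and the range is $[0,1]$ for all $s$ near $u$.

Let $U$ be uniform, and let $T$ given $U=s$ be uniform on $[z(s),a(s)]$. Then $\mathbb P[T\le t]=A(t)+B(t)=Q(t)$, so $V=Q(T)$ is uniform. For $s$ near $u$, the law of $V$ given $U=s$ has quantile function $Q$.

The pair $(U,T)$ has density
$$f(s,t)=\frac{\mathbf 1\{z(s)\le t\le a(s)\}}{a(s)-z(s)}.$$
Let $s<s'$ and $t<t'$ with $f(s,t')f(s',t)>0$. Then
$$z(s)\le z(s')\le t<t'\le a(s)\le a(s'),$$
so $f(s,t)f(s',t')=f(s,t')f(s',t)$. Thus $f(s,t)f(s',t')\ge f(s,t')f(s',t)$ in all cases. Integrating shows that $(U,T)$ is affiliated, and hence so is $(U,V)$. The density of $(U,V)$ is bounded because $Q$ has positive slopes.

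*Step 5: the mean constraint.* Both classes contain $ut$ and $u+\bar ut$, whose means are $u/2<u$ and $(1+u)/2>u$. So $\mathcal G_S^\circ$ and $\mathcal Q_A^\circ$ each contain an element with mean below $u$ and an element with mean above $u$.

Take a sequence in one of these sets that converges to a law with mean $u$. Mixing each term with one of those two elements, with weight tending to zero, makes its mean exactly $u$. We mix distribution functions for S and quantile functions for A. ∎

### Proof of Proposition 2

Validity of the bounds follows from (3.1) and Proposition 1.

For sharpness, take any model that generates the data and satisfies Assumption 3.1. Let $g_{c,d}(x)$ be its value of $\mathbb E[Y(c,x,d)\mid X(c)=x]$. Take also any copula with mean-rank invariance constructed above. We combine the two as in INO's sharpness proof.

Draw $(U,V)$ from the copula and convert the ranks to scores. Independently for each $c$, draw $(Y(c,X(c),0),Y(c,X(c),1))$ from its original conditional law given the rank in regime $c$. Set
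$$Y(c,x,d)=Y(c,X(c),d)+g_{c,d}(x)-g_{c,d}(X(c)),$$
and draw $C$ independently. The data distribution and Assumption 3.1 are preserved. Since $\mathbb E[Z\mid U,V]=m(V)$, Assumptions 3.2 and 3.3 hold.

The elements of $\mathcal G_S^\circ$, or of $\mathcal Q_A^\circ$, with mean $u$ form a convex set that is dense in the feasible class. The objective is continuous. Its image is therefore an interval that is dense in $[\Gamma_j^-,\Gamma_j^+]$, which proves the first claim.

(i) The maximum of $\int m\,dG$ over the band (A.1), subject to a given mean, is concave in that mean. The point $u$ is interior to the range of feasible means, so a supergradient exists there. Consequently,
$$\Gamma_S^+=\min_\lambda\ \max_{Q\in\mathcal Q_S}\int_0^1\{m(Q(t))-\lambda(Q(t)-u)\}\,dt.$$

Let $r(t)$ be the smallest maximizer of $m(r)-\lambda r$ on $[ut,u+\bar ut]$. Suppose that $t<t'$ and $r(t')<r(t)$. Then both points lie in both intervals, so they give equal values. This contradicts the minimality of $r(t)$. Hence $r(\cdot)$ belongs to $\mathcal Q_S$, and it attains the pointwise maximum.

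(ii) Let $f$ be concave and piecewise linear on $[t_0,t_1]$, with tangent lines $\ell_0$ and $\ell_1$ at the ends. Consider $\tilde f=\min(\ell_0,\ell)$, where the line $\ell$ passes through $(t_1,f(t_1))$. As $\ell$ rotates from $\ell_1$ to the chord, $\tilde f$ moves from above $f$ to below $f$. Choose $\ell$ so that $\int\tilde f=\int f$.

The difference $\tilde f-f$ is nonnegative where $\tilde f=\ell_0$. After that it is convex, and it vanishes at $t_1$. So it has pattern $(+,-)$. Reflecting the interval gives another replacement with the opposite pattern.

Each replacement has at most one kink, keeps the end values and the integral, and has slopes between the end slopes of $f$. Changing signs gives the same statement for convex $f$.

Now take $Q=A+B\in\mathcal Q_A^\circ$ with mean $u$. Split its domain into the preimages of the $N$ intervals. On each piece, replace both $A$ and $B$. Lower their partial integrals if $m$ is convex there, and raise them if $m$ is concave there.

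The new sum lies in $\mathcal Q_A^\circ$ and has mean $u$. By (HLP), its objective is no smaller. It has at most $2N+(N-1)$ kink locations. ∎

### Proof of Corollary 1

Jensen's inequality and the feasibility of $Q\equiv u$ give $\Gamma_j^-=m(u)$.

The point $t_*$ solves $(u-\bar u)t^2-2ut+\bar u=0$, which is the condition $\int Q^S=u$. For any $Q\in\mathcal Q_S$, the difference $Q-Q^S$ has pattern $(+,-)$. So (HLP) gives the formula for $\Gamma_S^+$.

Now let $Q=A+B\in\mathcal Q_A$ have mean $u$. Choose $a,a'\in[0,1]$ with $\int A=u(1-a/2)$ and $\int B=\bar ua'/2$. The mean constraint reads $ua=\bar ua'$, so $a=\bar ux$ and $a'=ux$ for some $x\in[0,1/u^*]$. If $x=0$, then $Q=Q^0$, so suppose that $x>0$.

The function $A-u\min(t/a,1)$ vanishes at $0$, is concave on $[0,a]$, and is nonpositive afterwards. The function $B-\bar u(1-(1-t)/a')_+$ is nonnegative on $[0,1-a']$, is convex afterwards, and vanishes at $1$. Both have pattern $(+,-)$ and integral zero. Applying (HLP) to $Q$ and $Q^x$ gives the formula for $\Gamma_A^+$.

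For the width, bound $m$ above by its linear interpolant at $0$, $u$ and $1$. When $G$ has mean $u$, this yields
$$\int m\,dG-m(u)\le\frac{\int(u-r)_+\,dG(r)}{u\bar u}\,\{\bar um(0)+um(1)-m(u)\}.$$
Equality holds for $m(r)=|r-u|$, and the term in braces is $|\Theta_0|$. It remains to maximize the ratio in front, which we can do over the extremal laws just found.

For $Q^S$, the ratio is
$$\frac{t_*-t_*^2/2}{\bar u}=\frac{3u-1+2\omega}{2(u+\omega)^2}=\frac3{2+4\omega}.$$

For $Q^x$, with summands $A$ and $B$, we have $(u-Q^x)_+=(u-A)-\min(u-A,B)$. The first term has integral $u\bar ux/2$. The second is a triangle with base $(x-1)_+$ and side slopes $\bar u/(ux)$ and $-u/(\bar ux)$. The ratio is therefore
$$\frac x2-\frac{(x-1)_+^2}{2x(u^2+\bar u^2)}.$$
This function is concave in $x$, with unconstrained maximizer $(2u\bar u)^{-1/2}$. That point is feasible exactly when $u^*\le2/3$. Otherwise the maximum is at $x=1/u^*$. Substitution gives $\kappa_A$.

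Both formulas exceed $1/2$. The maximum of $\kappa_S$ is at $u=1/2$, and that of $\kappa_A$ is at $u^*=1/\sqrt2$. For concave $m$, apply the argument to $-m$. ∎

### Proof of Proposition 3

Let the scores be uniform on $[0,1]$ in both arms, with $l=u=1/2$. Under $P_0$, let outcomes be $N(0,\sigma^2)$ and independent of scores. Then $\Theta_j(P_0)=\{0\}$.

Put $b_n=(\log n/n)^{1/(2\gamma+1)}$, so that $\delta_n=b_n^\gamma$. Take a smooth function $\psi$ supported on $[-1,1]$, with $0\le\psi\le1=\psi(0)$. Choose $J\asymp1/b_n$ points $r_k$ such that the functions
$$f_k(r)=\varepsilon\delta_n\,\psi((r-r_k)/b_n)$$
have disjoint supports in $[1/8,1/4]$. Let $P_k$ add $f_k(X)$ to the control outcome. For small fixed $\varepsilon$, every $P_k$ belongs to $\mathcal P_\gamma$.

The law with quantile function $\max(t/2,r_k)$ satisfies (A.1). It has an atom of mass at least $1/4$ at $r_k$, and its mean lies in $[1/4,1/2]$. Mix it with the uniform law on $[1/2,1]$ so that the mean is $1/2$. The weight on the first law is then at least $1/2$, and the mixture satisfies (A.1).

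Therefore $\Gamma_j^+(f_k)\ge\varepsilon\delta_n/8$, while $\Gamma_j^-(f_k)=0$. Take $c=\varepsilon/16$. For every $k$, Proposition 2 and INO's result give
$$\inf\Theta_j(P_k)\le-2c\delta_n,\qquad -c\delta_n\in\Theta_j(P_k).$$

Let $\Lambda_k$ be the sample likelihood ratio of $P_k$ to $P_0$. Then
$$\mathbb E_0[\Lambda_k\Lambda_{k'}]=\Big(\int_0^1e^{f_kf_{k'}/\sigma^2}\Big)^n.$$
This equals $1$ for $k\ne k'$. For $k=k'$ and $\varepsilon\le\sigma$, it is at most $\exp(4n\varepsilon^2b_n^{2\gamma+1}/\sigma^2)=n^{4\varepsilon^2/\sigma^2}$.

Let $\bar P$ be the equal mixture of the sample laws under the $P_k$. Its chi-square divergence from the sample law under $P_0$ is at most $n^{4\varepsilon^2/\sigma^2}/J$. This tends to zero when $4\varepsilon^2/\sigma^2<1/(2\gamma+1)$. The total variation distance then tends to zero as well.

On the event $\{\hat\theta\le-c\delta_n\}$, the error under $P_0$ is at least $c\delta_n$. On its complement, the error under every $P_k$ is at least $c\delta_n$. This proves (i) for the lower endpoint. Using $-f_k$ handles the upper endpoint.

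For (ii), $\mathrm{CI}_n$ contains $-c\delta_n$ with probability at least $1-\alpha-o(1)$ under $\bar P$, and hence under $P_0$. It also contains $0$ with that probability under $P_0$. It contains both with probability at least $1-2\alpha-o(1)$. ∎

### Proof of Proposition 4

Let $\mathcal G(w)$ be the set of laws with mean $w$ whose quantile functions lie in $\mathcal Q_A^\circ$, defined with $w$ in place of $u$. For bounded $f$ and an interval $E$, put
$$\Gamma(f;w)=\sup_{G\in\mathcal G(w)}\int f\,dG,\qquad [f]_E=\sup_{I\subset E}\Big|\int_If\Big|,$$
where $I$ ranges over intervals. Then $\Gamma(m;u)=\Gamma_A^+(m)$ and $\hat\theta^-=\hat\mu-\Gamma(\hat m;\hat u)$. The upper endpoint is treated in the same way with $-m$.

Below, $K$ denotes constants that depend only on $(\beta,L,\sigma,\rho)$. All $O_P$ statements are uniform over $\mathcal P_0$.

*Step 1: a variation bound.* We claim that if $G\in\mathcal G(w)$ and $E$ lies at distance at least $\delta$ from $w$, then
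$$\Big|\int_Ef\,dG\Big|\le\frac3\delta\,[f]_E. \tag{A.3}$$

The density of $G$ is the step function $g(Q(t))=1/\{A'(t)+B'(t)\}$. Where $Q(t)\le w-\delta$, concavity gives
$$A'(t)\ge\frac{w-A(t)}{1-t}\ge\delta.$$
So $g\le1/\delta$ on $[0,w-\delta]$.

At each kink in this region, change $A'$ first and $B'$ second. The first change moves $g$ by at most the increase in $1/A'$. The second moves it by at most the decrease in $1/(\delta+B')$. Each of these two sums telescopes to at most $1/\delta$. Hence $g$ has total variation at most $2/\delta$ on $[0,w-\delta]$.

Where $Q(t)\ge w+\delta$, we have $B'(t)\ge B(t)/t\ge\delta$, and the same argument applies with the roles exchanged. Integration by parts proves (A.3).

Let $\mathcal N=[u-\rho/2,u+\rho/2]$. For $|w-u|\le\rho/4$, applying (A.3) on each side of $\mathcal N$ gives
$$\sup_{G\in\mathcal G(w)}\Big|\int f\,dG\Big|\le\sup_{\mathcal N}|f|+\frac{24}\rho\,[f]_{[0,1]}. \tag{A.4}$$

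*Step 2: the cutoff rank.* Let $\{w_1,w_2\}=\{u,w\}$, with $\eta=|w-u|$ small. Put $\tau=\eta/\rho$ and
$$\varphi(r)=w_2+(1-\tau)(r-w_1).$$
Then $\varphi$ maps $[0,1]$ into itself, and $|\varphi(r)-r|\le\eta+\tau$.

If $Q=A+B$ is the quantile function of a law in $\mathcal G(w_1)$, then
$$\varphi\circ Q=\{\varphi(0)+(1-\tau)A\}+(1-\tau)B.$$
After its end values are reset, this function belongs to $\mathcal Q_A$ for the cutoff rank $w_2$, and it has mean $w_2$. Since $m$ is continuous, Proposition 1 and its proof give $\Gamma(m;w_2)\ge\Gamma(m\circ\varphi;w_1)$.

Because $m$ is Lipschitz near $u$, we have $\sup_{\mathcal N}|m\circ\varphi-m|\le K\eta$. A change of variables and $|m|\le L$ give $[m\circ\varphi-m]_{[0,1]}\le K\eta$. Applying (A.4), and then exchanging $w_1$ and $w_2$, yields $|\Gamma(m;w)-\Gamma(m;u)|\le K\eta$.

Since $\hat u-u=O_P(n^{-1/2})$, it follows that
$$\Gamma(m;\hat u)-\Gamma(m;u)=O_P(n^{-1/2}).$$
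It remains to bound $\int(\hat m-m)\,dG$ uniformly over $G\in\mathcal G(\hat u)$, and to bound $\hat\mu-\mu$. We may assume that $|\hat u-u|\le\rho/4$ and $W\subset\mathcal N$, which holds with probability tending to one.

*Step 3: outside the window.* Let $V_{(i)}$ be the ordered true ranks in the control sample. Write $y=m+d+e$, where
$$d(r)=m(V_{(\lceil nr\rceil)})-m(r)$$
and $e$ is the step function of regression errors. Given all scores, these errors are independent, with mean zero and variance at most $\sigma^2$. Define
$$\Delta=\sup_r|V_{(\lceil nr\rceil)}-r|,\qquad \Delta'=\sup_z\Big|\frac1n\sum_im(V_i)\mathbf 1\{V_i\le z\}-\int_0^zm\Big|.$$
Both are $O_P(n^{-1/2})$, by the maximal inequality for uniformly bounded VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.1).

When $\Delta\le\rho/2$, we have $\sup_{\mathcal N}|d|\le L\Delta$. Also,
$$[d]_{[0,1]}\le2(\Delta'+L\Delta+L/n),\qquad [d\mathbf 1_{W^c}]_{[0,1]}\le2[d]_{[0,1]}.$$
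By (A.4), the contribution of $d\mathbf 1_{W^c}$ is $O_P(n^{-1/2})$.

For $e$, split each side of $W^c$ into intervals $E_k$, $k\ge0$, of length at most $2^kb$ and at distance at least $2^kb$ from $\hat u$. The partial integrals of $e$ over $E_k$ interpolate a martingale whose final variance is at most $\sigma^2|E_k|/n$. Doob's inequality gives, conditionally on the scores,
$$\mathbb E\,[e]_{E_k}\le4\sigma\sqrt{2^kb/n}.$$
By (A.3),
$$\mathbb E\sup_{G\in\mathcal G(\hat u)}\Big|\int_{W^c}e\,dG\Big|\le2\sum_{k\ge0}\frac{12\sigma}{\sqrt{2^kbn}}\le\frac K{\sqrt{nb}}.$$

*Step 4: inside the window.* Let $\Pi$ be the projection on $W$. It is bounded in supremum norm by a constant depending only on $\beta$. It fixes the Taylor polynomial of $m$ at $u$ of degree below $\beta$. Therefore
$$\sup_W|\Pi(m+d)-m|\le K\{(b+|\hat u-u|)^\beta+\Delta\}.$$

The orthonormal polynomials on $W$ of degree below $\beta$ are bounded by $Kb^{-1/2}$. Each coefficient of $e$ in this basis has conditional variance at most $\sigma^2/n$. Hence $\mathbb E\sup_W|\Pi e|\le K(nb)^{-1/2}$.

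The observations used for $\hat\mu$ are all untreated, and their true ranks lie within $b+O_P(n^{-1/2})$ of $u$. The same argument, with the left Taylor polynomial of $m_l$ at $u$, therefore applies to $\hat\mu$.

Adding the terms, the total error is
$$O_P\big(b^\beta+(nb)^{-1/2}+n^{-1/2}\big)=O_P\big(n^{-\beta/(2\beta+1)}\big).$$

*Step 5: optimality.* Take $P_0$ from the proof of Proposition 3. Compare it with the law that adds $\varepsilon b^\beta\psi((X-u)/b)$ to the outcome in arm $l$. For small $\varepsilon$, both laws lie in $\mathcal P_\beta$. Both have $m\equiv0$, so their identified sets are $\{0\}$ and $\{\varepsilon b^\beta\}$.

The Kullback–Leibler divergence between the two sample laws is at most $n\varepsilon^2b^{2\beta+1}/\sigma^2=\varepsilon^2/\sigma^2$. For small $\varepsilon$, Pinsker's inequality bounds their total variation distance by $1/2$. Every estimator then errs by at least $\varepsilon b^\beta/2$ with probability at least $1/4$ under one of the two laws. ∎
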